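# The Privacy Price of Instantaneous Data Release: A Two-Thirds Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlated data stream can be privatized symbol by symbol, or held back and privatized in batches. Batching saves privacy budget, and we determine how large the saving can be. Suppose that batched release attains a given distortion with a Sequence Information Privacy (SIP) budget of $r$ per symbol. For every stationary ergodic source and every distortion measure on a fixed finite output alphabet, instantaneous release attains the same distortion with budget $O(r^{2/3})$. The exponent $2/3$ is optimal as $r\to0$, already for binary streams under Hamming distortion. For real-valued outputs under squared error, the sharp order is instead $r\log^2(1/r)$. Both laws also hold for local differential privacy and mutual information privacy. They therefore determine the worst-case low-rate gap between the nonanticipative rate-distortion function and Shannon's.

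## I. Introduction

Location services, wearable sensors and smart meters share data continually. Some applications need each value as soon as it is measured, while others can wait for a batch. A designer who must protect such data needs to know how much privacy is lost by refusing to wait.

Local Differential Privacy (LDP) [2] limits leakage without reference to the data distribution. Mutual Information Privacy (MIP) [3] uses the distribution, but limits only the average leakage. Jiang, Li and Tandon [1] introduced SIP, a worst-case guarantee for a whole stream that also uses the distribution. They designed mechanisms for instantaneous and for batched release. In their experiments utility improves with the batch size, at a computational cost exponential in that size. This leaves open whether the advantage of batching is intrinsic, and how large it can be.

The question matters most when the budget per symbol is small, since a long stream cannot afford a constant leakage at every step. The classical half-bit bound on the cost of causality says little in this regime. We obtain sharp bounds there, with no increase in distortion and no Markov, mixing or Gaussian assumption.

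This paper makes three contributions.

- For finite output alphabets, we convert any batched mechanism with leakage $r$ per symbol into an instantaneous one with leakage $O(r^{2/3})$. One conversion serves all distortion measures at once.
- We construct binary streams for which every instantaneous mechanism with the same Hamming distortion needs leakage $\Omega(r^{2/3})$. Thus batching can save a polynomial factor, of order $r^{-1/3}$.
- For squared error, we show that batching saves at most a factor $O(\log^2(1/r))$ on any source, and that this order is attained.

## II. System and Threat Model

### A. System Setup

The raw stream $X_1^T=(X_1,\dots,X_T)$ has a finite alphabet $\mathcal X$. A mechanism releases $Y_1^T\in\mathcal Y^T$. For a process $(A_t)$, write $\bar E[A]=\frac1T\sum_t E[A_t]$. Given a function $\rho:\mathcal X\times\mathcal Y\to[0,\infty)$, the distortion is $\bar E[\rho(X,Y)]$. Information is measured in nats, and $(z)_+=\max\{z,0\}$.

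**Instantaneous release setting:** $Y_t$ is a function of $X_1^t$ and private randomness. Equivalently, the mechanism has the form $\prod_t\Pr(y_t\mid x_1^t,y_1^{t-1})$.

**Batched release setting:** The outputs for a batch may depend on all data up to the end of that batch. We allow any batch size up to $T$, so every kernel from $\mathcal X^T$ to $\mathcal Y^T$ is admissible.

### B. Adversary Model

As in [1], the adversary is passive, sees all released values, and knows the source law and the mechanism. The whole raw stream is sensitive.

## III. Privacy Definition and Comparison with Existing Results

### A. Optimal Sequence Leakage

**Definition 1.** A mechanism with finitely many possible outputs satisfies

- $\epsilon$-SIP if $e^{-\epsilon}\le \Pr(x_1^T\mid y_1^T)/\Pr(x_1^T)\le e^\epsilon$ for all $x_1^T$ and $y_1^T$ of positive marginal probability;
- $\epsilon$-LDP if $\Pr(y_1^T\mid x_1^T)\le e^\epsilon\Pr(y_1^T\mid \tilde x_1^T)$ for all $x_1^T,\tilde x_1^T,y_1^T$;
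- $\epsilon$-MIP if $I(X_1^T;Y_1^T)\le\epsilon$.

By averaging, $\epsilon$-LDP implies $\epsilon$-SIP, which implies $\epsilon$-MIP [1].

**Definition 2.** Fix a stationary ergodic source. Let $\epsilon^I(D)$ be the infimum of the $r$ for which there are instantaneous $rT$-SIP mechanisms, one for each large $T$, whose distortions have limit superior at most $D$. Define $\epsilon^B(D)$ likewise for batched release.

Replacing SIP by MIP in this definition gives the nonanticipative rate-distortion function $R^{na}(D)$ [4] and Shannon's function $R(D)$, respectively.

**Theorem 1.** *For every stationary ergodic source, $\epsilon^I(D)=R^{na}(D)$ and $\epsilon^B(D)=R(D)$. The same identities hold with LDP in place of SIP.*

Theorem 1 lets us work with mutual information and still obtain worst-case guarantees. Its proof is a truncation argument in the spirit of privacy filters [5]. All proofs are in the appendices.

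### B. Comparison with Existing Results

**Causal rate-distortion theory:** The study of $R^{na}$ began with Gorbunov and Pinsker [4]. For scalar squared error, an additive Gaussian noise channel gives $R^{na}(D)\le R(D)+\frac12\ln2$ for any source; see [6]. Derpich and Østergaard [7] give finer bounds for Gaussian sources. Stavrou, Kourtellaris and Charalambous [8] treat Gauss–Markov sources and the binary symmetric Markov source. Atay, Chandrasekaran and Kostina [9] bound a different gap, between $R^{na}$ and the bit rate of zero-delay codes. We know of no earlier sharp low-rate comparison of $R^{na}$ with $R$ for arbitrary sources.

**Differential privacy:** Online and offline release have been separated in the central model [10], [11]. Those results concern the error needed to hide one record among many. Here the entire input is protected, and we compare budgets at equal error.

**Techniques:** Reporting only the mistakes of a public predictor is the idea behind private multiplicative weights [12]. Subsampling such reports resembles label-efficient prediction [13]. We use the random-level unbiased estimator of Rhee and Glynn [14] for finite alphabets. For squared error we combine Duncan's identity [15] with a Dudley-type chaining sum. Example 1 uses the query pattern of the locally decodable Hadamard code, and Example 2 rests on Hilbert's inequality [16].

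**Table I.** Largest possible $\epsilon^I(D)$ subject to $\epsilon^B(D)\le r$, as $r\to0$.

| Utility measure | Earlier bounds | This paper |
|---|---|---|
| Any distortion, $m$ output letters | Particular sources | $O_m(r^{2/3})$ |
| Binary Hamming distortion | Particular sources | $\Theta(r^{2/3})$ |
| Scalar squared error | $r+\frac12\ln 2$ | $\Theta(r\log^2(1/r))$ |

## IV. Utility-Privacy Tradeoff for Finite Output Alphabets

### A. Problem Formulation

Let $|\mathcal Y|=m$. We are given a batched mechanism with output $W_1^T$ and $I(X_1^T;W_1^T)\le rT$, where $r>0$. Put
$$P_t(y)=\Pr(W_t=y\mid X_1^t).$$
This distribution is available at time $t$, and sampling from it reproduces the batched distortion. However, independent samples can leak far more than $W_1^T$ does. We must correlate the samples across time without seeing the future.

A *side stream* $Z$ is a sequence of messages whose $t$-th entry is a function of $X_1^t$ and of randomness independent of $(X_1^T,W_1^T)$. Its *rate* is $I(X_1^T;Z)/T$. We use three standard facts.

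- Rates are subadditive for streams generated with independent randomness.
- If an independent coin selects a stream, then the coin and the selected stream together have the average rate.
- For any law $\nu$, $I(X_1^T;Z)\le E\,\mathrm{KL}(P_{Z\mid X_1^T}\|\nu)$.

### B. Multilevel Randomized Response Mechanism

The first step is that $\sqrt{P_t(y)}$ can be tracked to accuracy $\delta$ at a rate of about $r/\delta^2$.

**Lemma 1.** *Fix $y$ and $\delta\in(0,1)$ with $\alpha:=r/\delta^2\le\frac12$. For each guarantee below, there is a side stream, with an estimate $V_t$ computed from its first $t$ messages, that meets it.*

*(a) For a given $\beta\in[\alpha,1]$, the rate is at most $\alpha(2+\ln(2/\beta))$, and*
$$\frac1T\sum_t\Pr\big(|\sqrt{P_t(y)}-V_t|>\delta\big)\le\beta .$$

*(b) The rate is at most $\alpha(2+\ln(4/r))$, and $|\sqrt{P_t(y)}-V_t|\le\delta$ always.*

Let $\delta_j=2^{-j}/(20m^2)$. Suppose for now that $r=\delta_0^2\,8^{-J}$ for an integer $J\ge1$.

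**Algorithm 1: Multilevel randomized response**

1. Before the stream starts, draw $N$ with $\Pr(N=j)=2^{-j}$ for $1\le j\le J$ and $\Pr(N=0)=2^{-J}$.
2. For each letter $y$ and level $0\le j\le J$, privately run a stream from Lemma 1 with $\delta=\delta_j$, using independent randomness. Use (b) if $j<2J/3$. Otherwise use (a) with $\beta=32^{j-J}$.
3. At time $t$, for each $y$, let $V_0,\dots,V_J$ be the current estimates. Set $\ell_0=(V_0-\delta_0)_+$. Let $\ell_j$ be the point of $[\ell_{j-1},\ell_{j-1}+2\delta_j]$ nearest to $V_j-\delta_j$. Set
$$A=\ell_J^2,\qquad B=\ell_0^2+2^N(\ell_N^2-\ell_{N-1}^2),$$
with $B=\ell_0^2$ when $N=0$.
4. Let $y^*$ be the first letter with the largest $\ell_0$. For $y\ne y^*$, set
$$p_t(y)=\lambda B+(P_t(y)-2A)_+,\qquad \lambda=\min\{2,P_t(y)/A\},$$
with $\lambda=2$ when $A=0$. Give the remaining probability to $y^*$.
5. Release $Y_t\sim p_t$, using fresh randomness.

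**Theorem 2.** *For every $m$ there is a constant $C_m$ with the following property. For any horizon, any source and any mechanism with $m$ output letters and $I(X_1^T;W_1^T)\le rT$, there is an instantaneous mechanism such that*
$$I(X_1^T;Y_1^T)\le C_m r^{2/3}\,T$$
*and $(X_1^t,Y_t)$ has the law of $(X_1^t,W_t)$ for every $t$. Consequently, for every stationary ergodic source and every distortion measure with $m$ output letters,*
$$\epsilon^I(D)\le C_m\,\epsilon^B(D)^{2/3}.$$

The exponent comes from balancing two costs.

- Tracking to accuracy $\delta$ costs $r/\delta^2$. The correction from that level has size $\delta$, so it suffices to use it with probability about $\delta$ and amplify it. The average cost is $r/\delta$.
- The remaining error is removed by slightly biasing a random output. This costs $\delta^2$.

The sum $r/\delta+\delta^2$ is smallest when $\delta$ is of order $r^{1/3}$.

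### C. Data Correlation that Forces the Exponent

**Example 1.** Let $M\ge4$ be a perfect square and $k=M^{3/2}$. Attach independent hidden vectors $a_u\in\mathbb R^M$ to the vertices $u\in\{0,1\}^k$. The vector is standard Gaussian if $u$ has even weight, and uniform on the unit sphere otherwise. Given these vectors, each edge $e=\{u,v\}$ of the cube independently produces $X_e\in\{\pm1\}$ with mean
$$\mu_e=\sin\langle a_u,a_v\rangle .$$
A block lists the edges in direction 1, then those in direction 2, and so on. Its length is $n=k2^{k-1}$. Concatenate independent blocks and apply a uniformly random shift modulo $n$. The result is a stationary ergodic binary source.

**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently small $r>0$, some source in Example 1 and some Hamming distortion level $D$ satisfy*
$$\epsilon^B(D)\le r,\qquad \epsilon^I(D)\ge c\,r^{2/3}.$$

A batched mechanism spends one bit per vertex, the sign of a common coordinate, and reuses it on $k$ edges. An instantaneous mechanism has no common coordinate system. Before direction $j$ arrives, the data say nothing about the relative rotation of the two halves of the cube that this direction joins.

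The lower bound covers mechanisms designed with per-step budgets, since those budgets compose to SIP [1, Theorem 1]. It also covers absolute error with outputs in $[-1,1]$.

## V. Utility-Privacy Tradeoff for Squared Error

Let $Q:\mathcal X\to\mathbb R^d$ be a query, $\mathcal Y=\mathbb R^d$, and $\rho(x,y)=|Q(x)-y|^2$. Take a batched mechanism with finitely many outputs and $I(X_1^T;W_1^T)\le rT$, where $r>0$. In this section, put
$$P_t=E[W_t\mid X_1^t],\qquad v=\bar E|W-P|^2 .$$

**Lemma 2.** *For every $s>r$, there is a side stream $Z$ of rate at most $s$ with*
$$\frac1T\sum_tE\big|P_t-E[P_t\mid Z_1^t]\big|^2\le\frac{vr}{s-r}.$$

Releasing $P$ would improve on the batched distortion by exactly $v$. The tracking error is proportional to the same $v$, which makes a comparison at equal distortion possible.

**Theorem 4.** *Let $\psi(r)=12\,r\,[\log_2(2+d/r)]^2$, with $\psi(0)=0$. For any horizon and any source, some instantaneous mechanism has distortion no larger than that of $W$, and satisfies $I(X_1^T;Y_1^T)\le\psi(r)T$. Consequently, $\epsilon^I(D)\le\psi(\epsilon^B(D))$ for every stationary ergodic source.*

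**Example 2.** For odd $w\ge3$ and independent uniform signs $\xi_t$, let
$$X_t=\sum_{i=0}^{w-1}\frac{\xi_{t-i}}{i+1},\qquad Q(x)=x .$$

**Theorem 5.** *For the source in Example 2, there is a level $D$ with*
$$\epsilon^B(D)\le\frac{\ln2}{w},\qquad \epsilon^I(D)\ge\frac{(\ln w-1)^2}{6\pi^2w}.$$
*Hence the order $r\log^2(1/r)$ in Theorem 4 is optimal for $d=1$.*

These results also limit the effect of the batch size. Suppose a mechanism spends a budget $\epsilon\ge1$ on each batch of $w$ symbols, so that $r=\epsilon/w$. Over a long stream, removing the delay multiplies its budget by at most $O_m(w^{1/3})$ for finite outputs, and by at most $O(\log^2w)$ for scalar squared error.

## VI. Conclusion and Future Works

At equal utility, a batched budget $r$ becomes an instantaneous budget of order $r^{2/3}$ in the worst case for finite outputs. For squared error it becomes $r\log^2(1/r)$.

Several questions remain. The MIP bounds hold at every horizon, but the SIP and LDP bounds are asymptotic and concern the total budget. The conversions use exact posteriors, and we do not claim that they are computationally efficient. Finally, the block length in Example 1 is exponential in $1/r$. Thus the exponent is sharp in terms of the budget, while the sharp dependence on the batch size for Hamming distortion remains open.

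## Appendix A: Proof of Theorem 1

Since LDP implies SIP and SIP implies MIP, it suffices to achieve the MIP rate under LDP. We treat instantaneous release. The batched proof is identical, with an arbitrary kernel $K$.

Fix $r>R^{na}(D)$ and $\gamma>0$. Choose an instantaneous kernel $K$ on $n$ symbols with finitely many outputs, mutual information below $nr$, and distortion at most $D+\gamma$. Slightly perturb its output law to obtain a law $q$ of full support such that $f(x_1^n)=\mathrm{KL}(K(\cdot\mid x_1^n)\|q)$ has mean below $nr$.

**Blocks.** Divide the horizon into $n$ segments. Each consists of $L$ blocks of length $n$ followed by one unused position, with $L$ as large as possible. Release a fixed letter at the $O(n^2)$ positions outside the blocks.

Let $S$ be the shift. By the $L^1$ ergodic theorem, $\frac1L\sum_{l<L}f\circ S^{ln}$ converges to an $S^n$-invariant function $\bar f$. The segments start at distinct residues modulo $n$. Hence the average of $f$ over all blocks converges in $L^1$ to $\frac1n\sum_{i<n}\bar f\circ S^i$. This limit is $S$-invariant, so it equals $Ef$.

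**Mechanism and privacy.** Run $K$ afresh on each block. Let $\Lambda$ be the sum of the realized values of $\ln(K/q)$ over completed blocks. Once $\Lambda>rT$, draw all remaining blocks from $q$.

Let $\nu$ be the output law obtained by drawing every block from $q$. For all inputs and outputs,
$$\Pr(y_1^T\mid x_1^T)\le e^{rT}\nu(y_1^T)/\min q .$$
Modify the mechanism so that, with probability $1/T$, it uses $\nu$ from the start. The upper bound persists, and now $\Pr(y_1^T\mid x_1^T)\ge\nu(y_1^T)/T$. The mechanism is instantaneous and satisfies $(rT+\ln(T/\min q))$-LDP.

**Utility.** Without stopping, $\Lambda$ is the sum of the nonnegative block values of $f$ and a martingale with bounded increments. The first part totals $(Ef/n+o(1))T$ in probability. The maximum of the martingale is $o(T)$ in probability, by Kolmogorov's inequality. Since $Ef/n<r$, stopping has probability $o(1)$.

By stationarity, the distortion is at most $D+\gamma+o(1)$. Let $\gamma$ tend to zero sufficiently slowly with $T$, and then let $r\downarrow R^{na}(D)$. ∎

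## Appendix B: Proof of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Write $P_t=P_t(y)$. Define messages $Z_t$ recursively, starting from the prediction $U_t=E[P_t\mid Z_1^{t-1}]$. Let $S_t$ be the sign of $\sqrt{P_t}-\sqrt{U_t}$ if this difference exceeds $\delta$ in absolute value, and let $S_t=0$ otherwise.

For (a), put $Z_t=S_t$ with independent probability $\kappa=\alpha/\beta$, and $Z_t=0$ otherwise. Set $V_t=\sqrt{U_t}$.

The messages $Z_1^t$ depend only on $X_1^t$ and independent randomness. Therefore
$$\Pr(W_t=y\mid Z_1^{t-1})=U_t,\qquad \Pr(W_t=y\mid Z_1^t)=E[P_t\mid Z_1^t].$$
A nonzero message confines $P_t$ to one of the intervals $\{p:\sqrt p>\sqrt{U_t}+\delta\}$ and $\{p:\sqrt p<\sqrt{U_t}-\delta\}$. The conditional mean lies in the same interval. The divergence between Bernoulli laws with means $p$ and $u$ is at least $(\sqrt p-\sqrt u)^2$. By data processing and the chain rule,
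$$rT\ge I(W_1^T;Z_1^T)\ge\sum_tI(W_t;Z_t\mid Z_1^{t-1})\ge\delta^2\sum_t\Pr(Z_t\ne0).$$
Thus the time average of $\Pr(Z_t\neq0)$ is at most $\alpha$, and that of $\Pr(S_t\ne0)$ is at most $\alpha/\kappa=\beta$.

To bound the rate, use the reference law $(\alpha/2,1-\alpha,\alpha/2)$ on $\{-1,0,1\}$. If $S_t=0$, the divergence of the message law from this reference is $-\ln(1-\alpha)\le2\alpha$. Otherwise, since $\kappa\ge\alpha$, it is
$$\kappa\ln\frac{2\kappa}\alpha+(1-\kappa)\ln\frac{1-\kappa}{1-\alpha}\le\kappa\ln\frac2\beta .$$
Averaging proves (a).

For (b), take $\beta=\alpha$, so that $\kappa=1$. When $S_t\ne0$, append $\delta\lfloor\sqrt{P_t}/\delta\rfloor$ to the message and use it as $V_t$. The argument above applies to these longer messages. There are at most $2/\delta$ appended values, so the rate bound increases by $\alpha\ln(2/\delta)$. Finally, $(2/\alpha)(2/\delta)\le4/r$. ∎

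**Proof of Theorem 2.** Constants $C$ may depend on $m$. If $r>\delta_0^2/8$, sample $Y_t\sim P_t$, at rate at most $\ln m\le Cr^{2/3}$. Otherwise increase $r$ by a factor of at most 8, so that $r=\delta_0^28^{-J}$ with $J\ge1$, and run Algorithm 1.

*Step 1: Cost of the levels.* Level $j$ has $\alpha_j=4^j8^{-J}\le\frac12$. If $j\ge2J/3$, then $32^{j-J}\ge\alpha_j$, so Lemma 1(a) applies. If $j<2J/3$, then $\ln(4/r)\le C(J-j)$. In both cases the level has rate at most $C4^j8^{-J}(J-j+1)$.

Let $Z$ consist of $N$ and all streams of levels at most $N$. Since $\Pr(N\ge j)\le2^{1-j}$,
$$\frac1TI(X_1^T;Z)\le C\sum_{j=0}^J2^j8^{-J}(J-j+1)\le C4^{-J}.\tag{1}$$

*Step 2: Accuracy.* Fix a letter, suppress $t$ and $y$, and put $H_j=[\ell_j,\ell_j+2\delta_j]$. These intervals are nested. Also $\sqrt P\in H_0$, since level 0 uses Lemma 1(b).

Suppose that $\sqrt P\in H_{j-1}$ and $|\sqrt P-V_j|\le\delta_j$. The interval $[\sqrt P-2\delta_j,\sqrt P]$ contains $V_j-\delta_j$ and meets $[\ell_{j-1},\ell_{j-1}+2\delta_j]$. It therefore contains the projection $\ell_j$, which means that $\sqrt P\in H_j$.

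Let $e=|\sqrt P-\ell_J|$. If level $j$ is the first whose estimate is inaccurate, then $e\le4\delta_j$. If there is no such level, then $e\le2\delta_J$. With $\eta=\delta_J^2$, we obtain
$$\bar E[e^4]\le16\delta_J^4+\sum_{j=1}^J(4\delta_j)^4\,32^{j-J}\le528\,\eta^2.\tag{2}$$

*Step 3: Validity and exact marginals.* Let $E_N$ average over $N$, with the data and all streams fixed. Telescoping gives $E_NB=A$. Hence, for $y\ne y^*$,
$$E_N\,p_t(y)=\min\{2A,P\}+(P-2A)_+=P.$$
The letter $y^*$ does not depend on $N$, so the same identity holds for it by subtraction.

Next, $0\le\ell_j^2-\ell_{j-1}^2\le4\delta_j(1+2\delta_0)\le5\delta_j$. Thus $0\le B\le\ell_0^2+5\delta_0$, and $\ell_0^2\le\min\{A,P\}$. For $y\ne y^*$, it follows that
$$0\le p_t(y)\le P_t(y)+10\delta_0,\qquad 0<q_t(y):=B+\eta\le P_t(y)+6\delta_0 .$$
Give $q_t$ its remaining mass at $y^*$.

Every letter has $P-4\delta_0\le\ell_0^2\le P$, so $P_t(y^*)\ge1/m-4\delta_0$. Therefore both $p_t(y^*)$ and $q_t(y^*)$ are at least $1/m-10m\delta_0=1/(2m)$. Both are probability distributions, and $\Pr(Y_t=y\mid X_1^t)=P_t(y)$.

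*Step 4: Cost of the final randomization.* Bound the divergence by $\chi^2$, and apply Cauchy–Schwarz to the term for $y^*$:
$$\mathrm{KL}(p_t\|q_t)\le(1+2m)\sum_{y\ne y^*}\frac{(p_t(y)-q_t(y))^2}{q_t(y)}.$$
For each such letter, $p_t-q_t=(\lambda-1)B+(P-2A)_+-\eta$. We have $(P-2A)_+\le2e^2$. Since $\lambda A$ lies between $A$ and $P$,
$$A(\lambda-1)^2=(\sqrt{\lambda A}-\sqrt A)^2(\sqrt\lambda+1)^2\le6e^2.$$
Using $q_t\ge\max\{B,\eta\}$ and $E_NB=A$, we get
$$E_N\frac{(p_t-q_t)^2}{q_t}\le18e^2+\frac{12e^4}{\eta}+3\eta .$$
By (2), $\bar E\,\mathrm{KL}(p\|q)\le C\eta$.

Each $q_t$ is a function of $Z$. Given the data, all streams and $N$, the outputs are independent with laws $p_t$. Together with (1), this gives
$$I(X_1^T;Y_1^T)\le I(X_1^T;Z)+\sum_tE\,\mathrm{KL}(p_t\|q_t)\le C4^{-J}T\le C_mr^{2/3}T.$$
The statement about $\epsilon^I$ follows from Theorem 1. ∎

## Appendix C: Proof of Theorem 3

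Here $C$ denotes absolute constants. We use two published results.

- *Concentration* [17]. Let $F$ be a function of independent Haar matrices in $SO(M)$ that is $L$-Lipschitz for the $\ell_2$-sum of the Frobenius distances. Then $\Pr(F\ge EF+z)\le\exp(-(M-2)z^2/(24L^2))$.
- *Transportation* [18], [19]. Let $W_2$ be the quadratic Wasserstein distance. For the standard Gaussian law $\gamma$, we have $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$. For the uniform law $\sigma$ on the unit sphere of $\mathbb R^M$, we have $W_2^2(\nu,\sigma)\le2\,\mathrm{KL}(\nu\|\sigma)/(M-2)$.

**Step 1: A family of rotations.** We claim that there are $\Pi_1,\dots,\Pi_k\in SO(M)$ such that, for all unit vectors $b,b'$ and all $y\in[-1,1]^k$,
$$\sum_i|\langle b',\Pi_ib\rangle|^3\le C,\qquad\Big\|\sum_iy_i\Pi_i\Big\|_F^2\le CkM.\tag{3}$$

Choose the matrices independently from Haar measure. For fixed $b,b'$, the $\ell_3$ norm of $(\langle b',\Pi_ib\rangle)_i$ is 1-Lipschitz. Its mean is at most $(k(3/M^2)^{3/4})^{1/3}\le2$. Take a $\frac14$-net of the sphere with at most $9^M$ points. With probability above $\frac12$, the norm is bounded by a constant on all pairs of net points. By bilinearity, its supremum is at most twice its maximum on the net.

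For fixed $y\in\{\pm1\}^k$, the norm $\|\sum_i y_i\Pi_i\|_F$ is $\sqrt k$-Lipschitz and has mean at most $\sqrt{kM}$. Since $M^3=k^2$, a deviation of $CM$ has probability below $2^{-k-1}$. A union bound, convexity in $y$, and $M\le\sqrt{kM}$ prove the claim.

By Hölder's inequality, (3) implies
$$\sum_i\langle b',\Pi_ib\rangle^2\le C\sqrt M,\qquad\Big\|\sum_iy_i\Pi_i\Big\|_{op}\le CM.\tag{4}$$
The transposed matrices also satisfy (3) and (4).

**Step 2: Predicting under all rotations at once.** Let $a$ be standard Gaussian and $b$ uniform on the unit sphere, independently. Let $Y\in[-1,1]^k$ satisfy $I(a,b;Y)\le\iota$. We claim that
$$E\sum_iY_i\sin\langle a,\Pi_ib\rangle\le C\big(\sqrt{k\iota}+\sqrt M\,\iota\big).\tag{5}$$

Put $b_i=\Pi_ib$, $\Gamma=\sum_iY_i\Pi_i$ and $F(z)=\sum_iY_i\sin\langle z,b_i\rangle$. We have $I(a;Y,b)\le\iota$. Applying the Gaussian transportation inequality given $(Y,b)$, we may write $a=g+h$, where $g$ is standard Gaussian and independent of $(Y,b)$, and $E|h|^2\le2\iota$.

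Since $F$ is odd, $EF(g)=0$. By (4), its Hessian has operator norm at most $C\sqrt M$. Taylor's theorem gives
$$EF(a)\le\sqrt{2\iota\,E|\nabla F(g)|^2}+C\sqrt M\,\iota.\tag{6}$$

Let $c_{ij}=\langle b_i,b_j\rangle$. Then $E_g[\cos\langle g,b_i\rangle\cos\langle g,b_j\rangle]=e^{-1}\cosh c_{ij}$. Also $|z\cosh z-z|\le|z|^3$ on $[-1,1]$. Using (3) with $b'=b_i$,
$$E_g|\nabla F(g)|^2=e^{-1}\sum_{i,j}Y_iY_j\,c_{ij}\cosh c_{ij}\le|\Gamma b|^2+Ck.$$

Since $I(b;Y)\le\iota$, the spherical transportation inequality lets us write $b=\tilde b+h'$, where $\tilde b$ is uniform and independent of $Y$, and $E|h'|^2\le2\iota/(M-2)$. By (3) and (4),
$$E|\Gamma b|^2\le\frac2ME\|\Gamma\|_F^2+CM^2E|h'|^2\le C(k+M\iota).$$
Substitution in (6) proves (5).

**Step 3: One block.** Consider an instantaneous mechanism on one block $X$, with output $Y\in[-1,1]^n$ and $I(X;Y)=ns$. We show that
$$\frac1n\sum_eE[X_eY_e]\le C\big(\sqrt s+\sqrt M\,s\big).\tag{7}$$

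Let $\theta=(a_u)_u$. Given $\theta$, the variables $X_e-\mu_e$ are independent and centered, and each has range of length 2. Hoeffding's lemma and the variational formula for divergence give
$$\sum_eE[(X_e-\mu_e)Y_e]\le\sqrt{2n\,I(X;Y\mid\theta)}\le n\sqrt{2s}.\tag{8}$$

It remains to bound $\sum_eE[\mu_eY_e]$. Fix a direction $j$. Let $Y_{(j)}$ denote its outputs, and let $X_{<j},Y_{<j}$ denote the earlier data and outputs. Put $I_j=I(X;Y_{(j)}\mid Y_{<j})$, so that $\sum_jI_j=ns$.

Obtain $\theta^i$ from $\theta$ by applying $\Pi_i$ to every $a_u$ with $u_j=1$. This bijection preserves the law of $\theta$, and it preserves $\mu_e$ on every earlier edge. Because the mechanism is instantaneous, $(\theta^i,X_{<j},Y_{<j})$ has the same law as $(\theta,X_{<j},Y_{<j})$.

Given $(\theta,X_{<j},Y_{<j})$, generate $k$ independent continuations. In continuation $i$, draw the direction-$j$ data from $\theta^i$ and run the mechanism's kernel from the common history. Call the output $Y^i$. Then
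$$(\theta^i,X_{<j},Y_{<j},Y^i)\overset{d}{=}(\theta,X_{<j},Y_{<j},Y_{(j)}).\tag{9}$$
Conditional independence and (9) yield
$$I(\theta;Y^1,\dots,Y^k)\le I(\theta,X_{<j};Y_{<j})+\sum_iI(\theta,X_{<j};Y^i\mid Y_{<j})\le ns+kI_j .$$

For an edge $e=\{u,v\}$ in direction $j$, put $\iota_e=I(a_u,a_v;Y_e^1,\dots,Y^k_e)$. These edges form a matching, so their endpoint pairs are independent. Hence their values $\iota_e$ sum to at most $ns+kI_j$. Summing over all directions gives $\sum_e\iota_e\le2kns$.

Exactly one endpoint of $e$ is rotated. By (9), $kE[\mu_eY_e]$ therefore has the form of the left side of (5), with either the matrices $\Pi_i$ or their transposes. By (5) and Cauchy–Schwarz,
$$\sum_eE[\mu_eY_e]\le\frac Ck\sum_e\big(\sqrt{k\iota_e}+\sqrt M\,\iota_e\big)\le Cn\big(\sqrt{2s}+2\sqrt M\,s\big).$$
Together with (8), this proves (7).

**Step 4: The stationary source.** Let $\Phi$ be the random shift. For any mechanism, $I(X_1^T;Y_1^T\mid\Phi)\le I(X_1^T;Y_1^T)$. Given $\Phi$, the complete blocks are independent. Their input-output mutual informations therefore sum to at most the total.

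An instantaneous mechanism induces an instantaneous kernel on each block, with the earlier blocks acting as private randomness. The right side of (7) is concave and vanishes at zero. Thus $I(X_1^T;Y_1^T)\le sT$ implies
$$\bar E[XY]\le C(\sqrt s+\sqrt M\,s)+2n/T.\tag{10}$$

For batched release, sample the shift and the hidden vectors from their conditional law given $X_1^T$. On edge $\{u,v\}$, release $W_e=\operatorname{sgn}(a_{u,1})\operatorname{sgn}(a_{v,1})$, where the second subscript denotes the first coordinate. Each output block is determined by $2^k$ bits. The information rate is therefore at most $2\ln2/k+o(1)$.

With $a,b$ as in Step 2, integrating out $a_2,\dots,a_M$ gives
$$E[X_eW_e]=E\big[e^{-(1-b_1^2)/2}\sin|a_1b_1|\big]\ge e^{-1/2}E|a_1b_1|-\tfrac16E|a_1b_1|^3 .$$
Here $a_1,b_1$ are first coordinates. The two terms have orders $M^{-1/2}$ and $M^{-3/2}$. Hence $E[X_eW_e]\ge c_0/\sqrt M$ for an absolute $c_0>0$ and all large $M$.

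Hamming distortion equals $(1-xy)/2$. Set $D=(1-c_0/\sqrt M)/2$. Theorem 1 gives $\epsilon^B(D)\le2\ln2/M^{3/2}$, while (10) gives $\epsilon^I(D)\ge c_1/M$ for an absolute $c_1>0$. Choose the smallest perfect square $M$ with $2\ln2/M^{3/2}\le r$. ∎

## Appendix D: Proof of Lemma 2 and Theorem 4

Duncan's identity [15] is the following. Let $H$ be a bounded process independent of a standard Brownian motion $B$, and let $dZ_\tau=H_\tau\,d\tau+\sigma\,dB_\tau$ on $[0,T]$. Then
$$I(H;Z)=\frac1{2\sigma^2}\int_0^TE\big|H_\tau-E[H_\tau\mid Z_{[0,\tau]}]\big|^2d\tau .$$

**Proof of Lemma 2.** The sequence $P_1^T$ takes finitely many values. If its entropy is at most $sT$, use it as the side stream.

Otherwise take $H_\tau=P_{\lceil\tau\rceil}$, and let the $t$-th message be the path of $Z$ on $(t-1,t]$. As $\sigma$ varies, the mutual information passes continuously from zero to the entropy of $P_1^T$. Choose $\sigma$ so that the rate is $s$.

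Let $U_\tau=E[H_\tau\mid Z_{[0,\tau]}]$, and let $e$ be its time-averaged squared error. Let $e'$ be the corresponding error when $W_1^T$ is also known. Apply Duncan's identity with and without conditioning on $W_1^T$:
$$s=\frac e{2\sigma^2},\qquad\frac{e-e'}{2\sigma^2}=\frac{I(W_1^T;Z)}T\le r .$$

For $t=\lceil\tau\rceil$, the error $P_t-U_\tau$ is a function of $(X_1^t,B)$. It is therefore orthogonal to $W_t-P_t$. Using the estimator $(1-\lambda)U_\tau+\lambda W_t$,
$$e'\le\min_\lambda\{(1-\lambda)^2e+\lambda^2v\}=\frac{ev}{e+v}.$$
It follows that $se/(e+v)\le r$, that is, $e\le vr/(s-r)$. Estimating $P_t$ at the end of its interval can only reduce the error. ∎

**Proof of Theorem 4.** Write $Q$ for the process $Q(X_t)$, and use the inner product $\langle F,G\rangle=\bar E[F\cdot G]$. By orthogonality, the batched distortion is
$$D_W=\|Q-P\|^2+v .$$
Let $J\ge0$ be the least integer with $2^J\ge d/(16r)$, and put $K=4(J+1)^2$. For $0\le j\le J$, generate a level-$j$ stream from Lemma 2 with $s=2^jKr$, using independent randomness.

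Let $E_j$ map a process $(F_t)$ to its conditional expectations given levels $0,\dots,j$ up to time $t$. These maps are orthogonal projections with nested ranges. Put $D_j=\|Q-E_jQ\|^2$. By Lemma 2,
$$e_j:=\|P-E_jP\|^2\le\frac{2v}{2^jK}.$$
If $D_0=0$, release $E_0Q$. Otherwise consider the following instantaneous mechanisms. Each tosses one coin before the stream starts.

- For $1\le j\le J$, release $E_jQ$ with probability $2^{-j}$, and $E_0Q$ otherwise. The rate is at most $3Kr$. The distortion is $D_0-2^{-j}(D_0-D_j)$.
- With probability $2^{-J}$, release $E_0Q+\frac12(Q-E_0Q+G)$, where the $G_t$ are independent $\mathcal N(0,(D_0/d)I_d)$ vectors. Otherwise release $E_0Q$. Given level 0, the noisy branch leaks at most $d/2$ per symbol. The rate is at most $Kr+2^{-J}d/2\le3Kr$. The distortion is $D_0-2^{-J-1}D_0$.

Let the best of these distortions be $D_0-\Delta$. Then $D_0-D_j\le2^j\Delta$ for $1\le j\le J$, and $D_0\le2^{J+1}\Delta$. Decompose along the nested projections and apply Cauchy–Schwarz:
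$$\langle Q-E_0Q,\,P-E_0P\rangle\le\sum_{j=1}^J\sqrt{(D_{j-1}-D_j)\,e_{j-1}}+\sqrt{D_Je_J}\le2(J+1)\sqrt{\frac{\Delta v}K}=\sqrt{\Delta v}.$$
Consequently,
$$D_W\ge v+\|(I-E_0)(Q-P)\|^2\ge v+D_0-2\sqrt{\Delta v}\ge D_0-\Delta .$$
The best mechanism thus has distortion at most $D_W$. Its rate is at most $12(J+1)^2r\le\psi(r)$, since $J+1\le\log_2(2+d/r)$.

For the asymptotic statement, project the outputs onto the convex hull of $Q(\mathcal X)$ and round them to a grid of mesh $1/T$. This leaves finitely many outputs, does not increase the mutual information, and adds $o(1)$ distortion. Now apply Theorem 1. ∎

## Appendix E: Proof of Theorem 5

**Batched release.** Divide time into blocks of length $w$, and let $S$ be the sign of the sum of the $\xi_t$ in a block. Sample these signs from their conditional law given the data. The information rate is at most $(\ln2)/w+o(1)$.

For $t$ in the block, $E[\xi_t\mid S]=\mu S$, where $\mu=E|\sum_{i=1}^w\xi_i|/w$. Hölder's inequality and the fourth-moment bound $3w^2$ give $\mu\ge1/\sqrt{3w}$.

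At position $i$ of the block, release $E[X_t\mid S]=\mu S\sum_{l=1}^i1/l$. This lowers the average distortion from $EX_1^2$ by at least
$$\frac{\mu^2}{w}\sum_{i=1}^w(\ln i)^2\ge\frac{(\ln w-1)^2}{3w}=:g .$$
Put $D=EX_1^2-g$. By Theorem 1, $\epsilon^B(D)\le(\ln2)/w$.

**Instantaneous release.** Let $\xi=(\xi_s)_{2-w\le s\le T}$. Consider the martingale $m^\tau=E[\xi\mid Y_1^\tau]$, with $m^0=0$ and increments $h^\tau=m^\tau-m^{\tau-1}$. Causality gives $h^\tau_s=0$ for $s>\tau$.

Put $c_i=1/(i+1)$ for $0\le i<w$, and $c_i=0$ otherwise. By orthogonality of martingale increments,
$$\sum_tE\big(E[X_t\mid Y_1^t]\big)^2=\sum_\tau E\sum_{t\ge\tau}\Big(\sum_{s\le\tau}c_{t-s}h_s^\tau\Big)^2 .$$
With $i=t-\tau$ and $l=\tau-s$, the nonnegative matrix $(c_{i+l})$ is dominated entrywise by $(1/(i+l+1))_{i,l\ge0}$. The latter has operator norm $\pi$, by Hilbert's inequality [16]. The sum is therefore at most
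$$\pi^2E|m^T|^2\le2\pi^2\sum_sI(\xi_s;Y_1^T)\le2\pi^2I(X_1^T;Y_1^T).$$
The first step is Pinsker's inequality. The second uses independence of the signs and data processing.

Since $E(X_t-Y_t)^2\ge EX_t^2-E(E[X_t\mid Y_1^t])^2$, reaching distortion $D$ requires rate at least $g/(2\pi^2)$. ∎
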